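# A Randomized Regularized Newton Method for Nonsmooth Convex Optimization and Its Optimality in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f=s+h$ on $\mathbf R^n$, where $s$ is convex with an $L$-Lipschitz Hessian, $h$ is convex and $G$-Lipschitz, and a minimizer lies within distance $R$ of the starting point. Neither strong convexity nor a bound on the Hessian is assumed. A method sees only $f$: its value, a subgradient, and its Hessian where this exists. Each of the two parts alone can be minimized with a number of calls that does not depend on $n$. We show that this fails for the sum. For any positive $L,G,R,\epsilon$ and all sufficiently large $n$, the randomized complexity of finding an $\epsilon$-solution is
$$n^{1/9}\,(LGR^4/\epsilon^2)^{2/9}$$
up to powers of $\ln n$, whereas every deterministic method needs at least $n/2-1$ calls. The upper bound is attained by a regularized Newton method that, for such $n$, uses only two Hessians.

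## 1. Introduction.

The global complexity of Newton-type methods is well understood when the objective function is smooth.

For a convex function with a Lipschitz Hessian, both cubic regularization [23] and regularization by a power of the gradient norm [9], [19] give bounds that involve neither the dimension nor a condition number. With acceleration, $O((LR^3/\epsilon)^{2/7})$ calls suffice [6], [16], [20]. This is optimal [3], and randomization can save at most a logarithmic factor [12].

For a convex function that is only Lipschitz, the subgradient method needs $O((GR/\epsilon)^2)$ calls. This is also optimal in high dimension [21].

R. Polyak [24] set out to cover both situations with one regularized Newton method (rnm), applicable to an arbitrary convex function. His method may use the Hessian where it exists and is positive definite, and it makes subgradient steps elsewhere. In the nonsmooth case, however, the Hessian is switched off until the gradient is small, and no global complexity bound is given.

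This leaves a basic question open: *how much do the Hessians of a nonsmooth convex function help far from the solution?*

The question has content when part of the function is smooth. We therefore take $f=s+h$, where $s$ is convex with an $L$-Lipschitz Hessian and $h$ is convex and $G$-Lipschitz. As in [24], only $f$ itself can be evaluated.

Existing results do not settle this case. Composite Newton methods [9] require $h$ explicitly. The black-box superlinear rates in [13], [18] are local and use additional structure. Cutting-plane methods need a number of calls proportional to $n$. If $\nabla^2s\preceq L_0I$, then $O(\sqrt{L_0R^2/\epsilon}+(GR/\epsilon)^2)$ subgradients suffice [17], but $L_0$ is exactly the constant that a Newton method should remove.

For first-order methods, the complexity of such a sum is the sum of the complexities of its parts [14], [17]. We show that second-order methods behave differently. Put
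$$\ell=LR^3/\epsilon,\qquad g=GR/\epsilon,\qquad \chi=\ell g\sqrt n\,\ln n. \tag{1}$$
Our results, for positive $L,G,R,\epsilon$, are the following.

1. A randomized rnm finds an $\epsilon$-solution with an expected number of calls of order
$$\mathcal N(L,G)=1+g^2+\ell^{2/7}+\min\{\chi^{1/4},\ \ell^{1/2}+\chi^{2/9}\}. \tag{2}$$
If $h$ is piecewise linear, the last term can be dropped (Theorem 4).

2. For $n\ge5$, every deterministic method needs at least $n/2-1$ calls, however small $L$ and $G$ are (Theorem 5).

3. For $n\ge\max\{2,\ \ell^{5/2}g^{-2},\ g^{16}\ell^{-2}\}$, the bound (2) is optimal among randomized methods up to powers of $\ln n$ and an additive constant (Theorem 6 and Corollary 2).

In particular, for $g\le1$ and $\ell\le(\sqrt n\ln n)^{-1}$, a bounded number of random calls does what requires about $n/2$ deterministic ones, although the oracle is exact.

The main tool is the matrix minimum of two Hessians taken at independent random points. Convexity makes the contribution of $h$ to this minimum small in the Frobenius norm. Secant corrections can then remove an error of this kind.

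The other ingredients of the method are adapted from earlier work. The outer scheme is that of Monteiro and Svaiter [20], with the damping of [6] and a prescribed schedule in the spirit of [16]. The Frobenius norm is the classical potential for secant updates [4], and such updates were combined with the scheme of [20] in [15]. For smooth functions, inexact Hessians are treated in [1] and rarely updated Hessians in [27]. The sources of the lower bound construction are given in Section 5.

Section 2 introduces the two-point Hessian. Section 3 analyzes the regularized Newton step and its correction. The global method is studied in Section 4, and the lower bounds are proved in Section 5.

## 2. Regularization of the Hessian at a point.

Throughout, $n\ge2$ and the starting point is the origin. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. For symmetric matrices, $(X,Y)=\operatorname{tr}XY$ and $\|X\|_F^2=(X,X)$. The letter $C$ denotes absolute constants.

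The class $\mathcal F(L,G,R)$ consists of the functions $f=s+h$ such that $s,h:\mathbf R^n\to\mathbf R$ are convex, $s\in C^2$,
$$\|\nabla^2s(x)-\nabla^2s(y)\|\le L\|x-y\|,\qquad |h(x)-h(y)|\le G\|x-y\|\qquad\forall x,y\in\mathbf R^n, \tag{3}$$
and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$. We write $f^*=f(x^*)$. A point $x$ is an $\epsilon$-solution if $f(x)-f^*\le\epsilon$.

A *call* at a point $x\in\mathbf R^n$ returns $f(x)$, a subgradient $f'(x)$ and a symmetric matrix $A(x)$. If $f$ has a second-order Taylor expansion at $x$, then $A(x)$ is its Hessian. At other points $A(x)$ is arbitrary. By Alexandrov's theorem [11],
$$A(x)=\nabla^2s(x)+\nabla^2h(x),\qquad \nabla^2h(x)\succeq0,$$
for almost all $x$. The first term is the one a Newton step needs. The second can be arbitrarily large.

**Example 1.** Let $h(x)=G(\delta^2+x_1^2)^{1/2}$. Then $\|\nabla^2h(0)\|=G/\delta$. The mean of $\|\nabla^2h\|_F^2$ over a fixed ball centered at the origin also tends to infinity as $\delta\to0$. Thus neither one random Hessian nor the average of a fixed number of them has an error that is uniformly bounded in mean square.

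For symmetric matrices $X,Y$ put $|X|=(X^2)^{1/2}$ and
$$X\wedge Y=\tfrac12\,(X+Y-|X-Y|).$$
This matrix minimum is familiar as a residual in semidefinite complementarity [25].

We use one result from matrix analysis. For $p\ge2$, the Schatten $p$-norms satisfy $\||X|-|Y|\|_p\le Cp\|X-Y\|_p$ (see [7], [8]). Taking $p=2+\ln n$ gives
$$\||X|-|Y|\|\le C\ln n\,\|X-Y\|. \tag{4}$$

**Theorem 1.** *Let $f=s+h\in\mathcal F(L,G,R)$, $c\in\mathbf R^n$ and $\rho>0$. Let $\xi_1,\xi_2$ be independent and uniformly distributed in the unit ball, and put*
$$H=A(c+\rho\xi_1)\wedge A(c+\rho\xi_2). \tag{5}$$
*Then almost surely $H=\nabla^2s(c)+B+M$, where $B$ and $M$ are symmetric and*
$$\|B\|\le C_0L\rho\ln n,\qquad \mathbf E\|M\|_F^2\le nG^2\rho^{-2}. \tag{6}$$
*Here $C_0$ is an absolute constant. If $h$ is piecewise linear, then $M=0$.*

[Proof]: Almost surely $A(c+\rho\xi_i)=\nabla^2s(c)+B_i+E_i$, where $\|B_i\|\le L\rho$ and $E_i=\nabla^2h(c+\rho\xi_i)\succeq0$. Put $X=E_1-E_2$ and $M=E_1\wedge E_2$. Then
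$$B=\tfrac12(B_1+B_2)-\tfrac12\,(|X+B_1-B_2|-|X|),$$
and the first bound follows from (4). For piecewise linear $h$ we have $E_1=E_2=0$ almost surely.

Let $X_\pm=\frac12(|X|\pm X)$. These matrices are positive semidefinite, $(X_+,X_-)=0$, and $M=E_1-X_+=E_2-X_-$. Therefore
$$\|M\|_F^2=(E_1-X_+,\,E_2-X_-)=(E_1,E_2)-(E_1,X_-)-(X_+,E_2)\le(E_1,E_2).$$
By independence, $\mathbf E\|M\|_F^2\le\|\bar E\|_F^2$, where $\bar E=\mathbf EE_1$. It remains to estimate $\bar E$.

Suppose first that $h$ is smooth, and let $\zeta$ be uniform on the unit sphere. The divergence theorem gives
$$\bar E=\frac n\rho\,\mathbf E\,[\nabla h(c+\rho\zeta)\,\zeta^T].$$
The random variables $\sqrt n\,\zeta_1,\dots,\sqrt n\,\zeta_n$ are orthonormal. By Bessel's inequality,
$$\|\bar E\|_F^2\le n\rho^{-2}\,\mathbf E\|\nabla h(c+\rho\zeta)\|^2\le nG^2\rho^{-2}. \tag{7}$$

In general, the distributional Hessian of $h$ is a positive semidefinite matrix measure, and $\nabla^2h$ is the density of its absolutely continuous part [11, Ch. 6]. Hence, for a nonnegative mollifier $\varphi$,
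$$0\preceq(\nabla^2h)*\varphi\preceq\nabla^2(h*\varphi).$$
Average this over the ball and apply (7) to $h*\varphi$. The Frobenius norm is monotone on positive semidefinite matrices. Shrinking the support of $\varphi$, we obtain (7) for $h$. □

The bound (7) in the operator norm is standard in randomized smoothing [10]. What matters below is that two samples achieve it in the Frobenius norm.

## 3. Local regularized Newton step.

Suppose we are given a point $y$, a symmetric matrix $H$, a lower bound $\bar\mu>0$ for the regularization parameter and a tolerance $\eta>0$. A *trial* consists of finding $w$ and $\lambda$ with
$$(H+\lambda I)w=-f'(y),\qquad \lambda=\max\{\bar\mu,\ 8L\|w\|\}, \tag{8}$$
and computing the residual $e=f'(y+w)+\lambda w$.

The system (8) is solvable even if $H$ is indefinite. It is the stationarity condition for the coercive $C^1$ function
$$w\mapsto (f'(y),w)+\tfrac12(Hw,w)+\int_0^{\|w\|}t\max\{\bar\mu,8Lt\}\,dt.$$

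The trial is *accepted* if
$$\|e\|\le\tfrac12\lambda\|w\|+\eta. \tag{9}$$
Otherwise it is *rejected*, and the matrix is corrected:
$$H:=H+\frac{ew^T+we^T}{2\|w\|^2}. \tag{10}$$
If $w=0$, then $e=f'(y)=0$ and the trial is accepted. So (10) is well defined.

**Theorem 2.** *Let $f=s+h\in\mathcal F(L,G,R)$, $\mu>0$ and $\eta\ge8G$. Suppose that initially $H=\nabla^2s(c)+B+M$ with symmetric $B,M$ and $\|B\|\le\mu/32$. Consider any sequence of trials with $\|y-c\|\le\mu/(32L)$ and $\bar\mu\ge\mu$, in which $H$ changes only by (10). Then at most $8\|M\|_F^2\,\mu^{-2}$ of these trials are rejected.*

[Proof]: We keep $B$ fixed and add each correction to $M$. By (8),
$$e=f'(y+w)-f'(y)-Hw=-Mw+\tilde e,$$
where $\tilde e=f'(y+w)-f'(y)-\nabla^2s(c)w-Bw$. The subgradients of $h$ have norm at most $G$. Hence, by (3),
$$\|\tilde e\|\le\Big(L\|y-c\|+\tfrac12L\|w\|+\|B\|\Big)\|w\|+2G\le\tfrac18\lambda\|w\|+\tfrac14\eta.$$
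In a rejected trial this gives $\|\tilde e\|\le\frac14\|e\|$, and therefore $(Mw,e)\le-\frac34\|e\|^2$.

The correction $U$ in (10) satisfies $\|U\|_F\le\|e\|/\|w\|$ and $(M,U)=(Mw,e)/\|w\|^2$. Thus
$$\|M+U\|_F^2\le\|M\|_F^2-\frac{\|e\|^2}{2\|w\|^2}\le\|M\|_F^2-\frac{\mu^2}8.$$
Since $\|M\|_F^2$ stays nonnegative, the bound follows. □

## 4. Global regularized Newton method.

For a positive integer $k$ put
$$\mu=\frac{k^2\epsilon}{16R^2},\qquad \mu_j=\mu\Big(\frac kj\Big)^{3/2},\qquad \eta=\frac{\epsilon\sqrt k}{8R},\qquad \rho=\frac{\mu}{32\,C_0L\ln n}. \tag{11}$$

**Randomized Regularized Newton Method**

*Initialization:* Given $\epsilon,R,L,k$, set $x:=0$, $v:=0$, $S:=0$, $j:=1$.

*step 1:* Find $\alpha>0$ from $\mu_j\alpha^2=S+\alpha$. Set $S':=S+\alpha$ and $y:=(Sx+\alpha v)/S'$.

*step 2:* If this is the first iteration, or if $\|y-c\|>\mu/(32L)$, set $c:=y$ and draw a new $H$ by (5).

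*step 3:* Make trials (8)–(10) with $\bar\mu=\mu_j$ until a pair $(w,\lambda)$ is accepted.

*step 4:* With $\gamma=\mu_j/\lambda$ and $z=y+w$, compute
$$\hat S=S+\gamma\alpha,\qquad \hat x=\frac{(1-\gamma)Sx+\gamma S'z}{\hat S},\qquad \hat v=v-\gamma\alpha f'(z).$$
Set $(S,x,v):=(\hat S,\hat x,\hat v)$.

*step 5:* If $S\ge R^2/\epsilon$, output $x$ and stop. Otherwise, increase $j$ by one if $\gamma=1$, and go to step 1.

An iteration is called *full* if $\gamma=1$ and *damped* if $\gamma<1$. The analysis of the iterations uses only convexity. The splitting $f=s+h$ is needed only to count the rejected trials.

**Theorem 3.** *Let $f:\mathbf R^n\to\mathbf R$ be convex with a minimizer $x^*$, $\|x^*\|\le R$. Let $k\ge8\ell^{2/7}$, and suppose that step 3 always terminates. Then the method stops after at most $2k$ iterations, its output is an $\epsilon$-solution, and $\|y\|\le5R$ in every iteration.*

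[Proof]: 1. In every iteration
$$\sqrt{S'}-\sqrt S\ge\frac{\alpha}{2\sqrt{S'}}=\frac1{2\sqrt{\mu_j}}.$$
The number $S$ never decreases, and $\hat S=S'$ in a full iteration. Hence
$$\sqrt{S'}\ge\sum_{i=1}^j\frac1{2\sqrt{\mu_i}}=\frac1{2\sqrt{\mu_j}}\sum_{i=1}^j\Big(\frac ij\Big)^{3/4}\ge\frac j{4\sqrt{\mu_j}}. \tag{12}$$
After $k$ full iterations we would have $S\ge k^2/(16\mu)=R^2/\epsilon$, and the method would stop. In particular, $j\le k$ and $\mu_j\ge\mu$ throughout.

2. Let $\Psi=S(f(x)-f^*)+\frac12\|v-x^*\|^2$, and let $\hat\Psi$ be its value after step 4. By convexity,
$$\begin{aligned}\hat S(f(\hat x)-f^*)-S(f(x)-f^*)&\le\gamma S(f(z)-f(x))+\gamma\alpha(f(z)-f^*)\\&\le\gamma S'(f'(z),w)+\gamma\alpha(f'(z),v-x^*).\end{aligned}$$
We add the change of $\frac12\|v-x^*\|^2$ and use $\gamma\alpha^2=S'/\lambda$. This gives
$$\hat\Psi-\Psi\le\gamma S'\Big[(f'(z),w)+\frac{\|f'(z)\|^2}{2\lambda}\Big]=\frac{\gamma S'}{2\lambda}\big(\|e\|^2-\lambda^2\|w\|^2\big).$$
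By (9), $\|e\|^2\le\frac12\lambda^2\|w\|^2+2\eta^2$. Also $\gamma S'\le\hat S$ and $\eta^2/\lambda\le\eta^2/\mu=\epsilon/(4k)$. Therefore
$$\hat\Psi-\Psi\le-\tfrac14S'\mu_j\|w\|^2+\frac{\epsilon\hat S}{4k}.$$
Summing over the first $t\le2k$ iterations, we obtain, for the values of $\Psi$ and $S$ after iteration $t$,
$$\Psi+\tfrac14\sum S'\mu_j\|w\|^2\le\tfrac12R^2+\tfrac12\epsilon S. \tag{13}$$
If the method stops at this moment, then $f(x)-f^*\le R^2/(2S)+\epsilon/2\le\epsilon$.

3. Suppose that the method has not stopped after iteration $t\le2k$. Then the right-hand side of (13) is less than $R^2$. In a damped iteration $\|w\|>\mu_j/(8L)$. So by (11) and (12),
$$\tfrac14S'\mu_j\|w\|^2\ge\frac{j^2\mu_j^2}{2^{12}L^2}\ge\frac{k^2\mu^2}{2^{12}L^2}=\frac{k^6R^2}{2^{20}\ell^2}\ge\frac{R^2}k.$$
Thus fewer than $k$ iterations were damped. By part 1, fewer than $k$ were full. Hence $t<2k$, and the method stops within $2k$ iterations.

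4. As long as the method has not stopped, (13) gives $\|v-x^*\|\le\sqrt2R$ and
$$S'\|w\|=\alpha\sqrt{S'\mu_j}\,\|w\|\le2R\alpha.$$
Step 4 can be written as $\hat S\hat x=Sx+\gamma\alpha\,(v+S'w/\alpha)$. By induction, $\|x-x^*\|\le(2+\sqrt2)R$. The point $y$ lies between $x$ and $v$, so $\|y\|\le5R$. □

We can now count all the calls.

**Theorem 4.** *Let $f=s+h\in\mathcal F(L,G,R)$ and $k\ge2^{12}\mathcal N(L,G)$, with $\mathcal N$ defined by (2). Then the randomized rnm outputs an $\epsilon$-solution almost surely, and its expected number of calls is at most $C_1k$, where $C_1$ is an absolute constant.*

*If $h$ is piecewise linear, the same holds for $k\ge2^{12}(1+g^2+\ell^{2/7})$. In either case, if $k\ge51\ell^{1/2}$, only two Hessians are used.*

[Proof]: The inequality $k\ge2^{12}g^2$ means that $\eta\ge8G$. By (6) and (11), each new matrix $H$ has $\|B\|\le\mu/32$. So Theorem 2 applies until the next matrix is drawn. In particular, step 3 terminates almost surely, and Theorem 3 applies.

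Apart from the rejected trials, an iteration makes at most four calls. A rejected trial costs one call. Conditionally on the past, the expected number of rejections for one drawn matrix is at most
$$\frac{8nG^2}{\rho^2\mu^2}=C\,\frac{nG^2L^2\ln^2n}{\mu^4}=C\,\frac{\chi^2}{k^8}.$$
At most $2k$ matrices are drawn. For $k\ge\chi^{1/4}$, the expected total is therefore $O(k)$.

If $k\ge51\ell^{1/2}$, then $\mu/(32L)\ge5R$. The first center is $c=0$, so by Theorem 3 no second matrix is drawn. The expected total is then at most $8k+C\chi^2k^{-8}$, which is $O(k)$ for $k\ge\chi^{2/9}$.

By (2), one of these two cases occurs. For piecewise linear $h$ we have $M=0$, and no trial is rejected. □

A convex function may have many splittings. The best of them can be matched without knowing $L$ or $G$.

**Corollary 1.** *There is a randomized method, with inputs $n,R,\epsilon$ only, that has the following property. For all $L,G>0$ and $f\in\mathcal F(L,G,R)$, its record point is an $\epsilon$-solution with probability at least $1/2$ after $O(\mathcal N\ln(n\mathcal N))$ calls, where $\mathcal N=\mathcal N(L,G)$.*

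[Proof]: For $k=2,4,8,\dots$, run the randomized rnm with every $L'$ for which $\ell'=L'R^3/\epsilon$ is a power of two in $[n^{-2},k^4]$. Interrupt each run after $2C_1k$ calls. Evaluate $f$ at the outputs and keep the best one.

Let $\ell'$ be the least power of two with $\ell'\ge\max\{\ell,n^{-2}\}$. Then $f\in\mathcal F(L',G,R)$ and $\ell'g\sqrt n\ln n\le2\chi+2g$. Hence $\mathcal N(L',G)\le C\mathcal N$.

For the first $k\ge2^{12}\mathcal N(L',G)$, the run with this $L'$ succeeds with probability at least $1/2$, by Theorem 4 and Markov's inequality. Each value of $k$ costs $O(k\ln(nk))$ calls. □

## 5. Lower complexity bounds.

In this section the oracle is *local*: its answer at $x$ depends only on the restriction of $f$ to an arbitrarily small neighborhood of $x$. For example, it may return the subgradient of least norm, with $A(x)=0$ where the Hessian does not exist. The bounds hold even if the oracle returns the whole germ of $f$ at $x$. Calls may be made anywhere in $\mathbf R^n$.

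We start from the classical quadratic chain [22]. Its directions are hidden either by a resisting oracle [21] or by a random rotation [26]. In [2], a chain is concealed from the Hessian by flattening its links near zero. That is a concave perturbation, which our class does not allow. We instead *add* curvature until the undiscovered directions look like all the others. To do this at all distances, we use a term of degree $1+1/\ln n$, suggested by the wall function of [5].

Let $n\ge3$. Let $v_0,\dots,v_k$ be orthonormal vectors, $k\ge1$, and put $m=k+1$. Write $y_j=(v_j,x)$, and let $x^\perp$ be the component of $x$ orthogonal to all $v_j$. Define
$$d_j=\frac{y_{j-1}-y_j}2,\quad u_j=\frac{y_{j-1}+y_j}2\quad(1\le j\le k),\qquad u_0=\frac{y_0}{\sqrt2},\quad u_{k+1}=\frac{y_k}{\sqrt2}.$$
With $u=u(x)=(u_0,\dots,u_{k+1})$, the formula
$$q(x)^2=\|x\|^2-\|u\|^2=\|x^\perp\|^2+\sum_{j=1}^kd_j^2 \tag{14}$$
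defines a Euclidean seminorm $q(x)\le\|x\|$.

Fix $\tau>0$ such that $\kappa=\tau\sqrt{k+2}\le\frac12$. For $t>0$ and $0\le\beta\le\tau$ put
$$\Phi_\beta(t,u)=\max\Big\{t\sqrt{1-\|z\|^2}+(z,u)\ :\ z\in[-\beta,\beta]^{k+2}\Big\}.$$
Note that $t\le\Phi_\beta(t,u)\le t+\beta\sqrt{k+2}\,\|u\|$. The remaining parameters are
$$a=\frac{576\,m^2\epsilon}{R^2},\qquad r=\max\Big\{\frac{2a}L,\ 3R\ln n\Big\},\qquad Y=\frac R{2\sqrt m},\qquad \nu=\frac1{\ln n}.$$
Let
$$t(x)=\sqrt{r^2+q(x)^2},\qquad p(x)=\sqrt{(\kappa R/2)^2+q(x)^2},\qquad b(x)=\Phi_\tau(p(x),u(x)),$$
and define
$$f(x)=ar\max_{0\le\theta\le1}\Big\{\Phi_{\theta\tau}(t(x),u(x))+\kappa\,\theta^\nu\Big(b(x)-\frac{\nu r\theta}{1+\nu}\Big)\Big\}-ar^2+\frac a{12}(y_0-Y)^2. \tag{15}$$

**Lemma 1.** *Suppose that*
$$3ar\kappa\le G,\qquad ar\kappa R\,(\kappa+1/n)\le\epsilon. \tag{16}$$
*Then $f\in\mathcal F(L,G,R)$, with a splitting in which $\nabla^2s\preceq2aI$. Every $\epsilon$-solution $x$ satisfies $y_k>q(x)$.*

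[Proof]: Put
$$s(x)=ar(1-\kappa^2)\,t(x)-ar^2+\frac a{12}(y_0-Y)^2.$$
Along any line parametrized by arc length, the function $\phi(w)=(r^2+\|w\|^2)^{1/2}$ satisfies
$$\phi''=\frac{1-\phi'^2}{\phi}\le\frac1r,\qquad |\phi'''|=\frac{3|\phi'|(1-\phi'^2)}{\phi^2}\le\frac2{r^2}.$$
The norm of a symmetric trilinear form is attained on the diagonal, and $t$ is the composition of $\phi$ with a linear contraction. Hence $s$ is convex, $\nabla^2s\preceq2aI$, and $\nabla^2s$ is Lipschitz with constant $2a/r\le L$.

The function $h=f-s$ is the maximum, over $\theta$ and $z$, of the functions
$$ar\Big[\big(\sqrt{1-\|z\|^2}-1+\kappa^2\big)\,t(x)+(z,u(x))+\kappa\theta^\nu b(x)-\frac{\kappa\nu r\theta^{1+\nu}}{1+\nu}\Big].$$
Since $\|z\|\le\kappa$, the coefficient of $t(x)$ lies in $[0,\kappa^2]$. The functions $t$ and $b$ are convex, and they are $1$-Lipschitz by (14). So $h$ is convex with Lipschitz constant at most $3ar\kappa\le G$.

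Next, consider $\bar x=Y\sum_jv_j$. At this point $q=0$, $\|u\|=\|\bar x\|=R/2$ and $b\le\kappa R$. Therefore
$$f(\bar x)\le ar\kappa\max_{0\le\theta\le1}\Big\{\kappa R+\frac\theta2\,(R-\nu r\theta^\nu)\Big\}.$$
For $\theta\ge1/n$ we have $\theta^\nu\ge\exp(-1)>\frac13$, so $\nu r\theta^\nu>R$. Thus the maximum is at most $R(\kappa+1/n)$, and $f(\bar x)\le\epsilon$ by (16).

For a lower bound, put $d_0=(Y-y_0)/2$ and $D=(q(x)^2+d_0^2)^{1/2}$. Taking $\theta=0$ in (15), we obtain
$$f(x)\ge ar\,(t(x)-r)+\frac a3d_0^2\ge\frac a3\min\{D^2,r^2\}.$$
So $f(x)\le2\epsilon$ implies $D<R/(8m)$. In that case, for every $j$,
$$|Y-y_j|=2\Big|\sum_{i=0}^jd_i\Big|\le2\sqrt m\,D<\frac Y2.$$
Also $\|x^\perp\|\le D$. It follows that $\|x-\bar x\|<R/2$, and hence $\|x\|<R$.

Thus $f$ has a minimizer in the ball of radius $R$, and $f^*\le\epsilon$. Every $\epsilon$-solution has $f(x)\le2\epsilon$, so it satisfies $y_k>Y/2>D\ge q(x)$. □

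For $1\le i\le k$, let $f_i$ be given by the same formulas as $f$, with $u$ replaced by $u^{(i)}=(u_0,\dots,u_i,0,\dots,0)$ and $q(x)^2$ replaced by $\|x\|^2-\|u^{(i)}\|^2$. The function $f_i$ depends only on $v_0,\dots,v_i$.

**Lemma 2.** *If $|y_j|\le\tau q(x)$ for all $j\ge i$, then $f=f_i$ in a neighborhood of $x$.*

[Proof]: Since $p>q$, the inequalities
$$|u_j|<\tau p,\qquad j>i, \tag{17}$$
hold at $x$ and in a neighborhood of $x$. We show that $f=f_i$ wherever (17) holds.

First we claim that if $|u_j|\le\beta t$ for all $j>i$, then
$$\Phi_\beta(t,u)=\Phi_\beta(\tilde t,u^{(i)}),\qquad\text{where }\ \tilde t^{\,2}=t^2+\sum_{j>i}u_j^2. \tag{18}$$
Indeed, fix $z_0,\dots,z_i$ and put $\sigma=(1-\sum_{j\le i}z_j^2)^{1/2}$. By the Cauchy–Schwarz inequality,
$$t\sqrt{1-\|z\|^2}+\sum_{j>i}z_ju_j\le\sigma\tilde t.$$
Equality holds for $z_j=\sigma u_j/\tilde t$, $j>i$, and these values lie in $[-\beta,\beta]$. Maximizing over $z_0,\dots,z_i$ gives (18).

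By (17) and (18), the value of $b$ is the same for $f$ and $f_i$.

The first term in the braces of (15) is nondecreasing in $\theta$. The second has derivative $\kappa\nu\theta^{\nu-1}(b-r\theta)$. So for both $f$ and $f_i$, the maximum may be restricted to $\theta\ge\min\{1,b/r\}$.

For such $\theta$ we have $\theta t\ge p$, because $b\ge p$ and $t\ge\max\{r,p\}$. Hence (18) applies with $\beta=\theta\tau$, and the two maxima coincide. □

**Theorem 5.** *Let $L,G,R,\epsilon>0$ and $1\le N\le(n-3)/2$. For every deterministic method that makes at most $N$ calls to a local oracle, there is $f\in\mathcal F(L,G,R)$ on which its output is not an $\epsilon$-solution.*

[Proof]: We may assume that exactly $N$ calls are made, at points $x^1,\dots,x^N$. Put $k=N+1$ and denote the output by $x^k$. Choose $\tau$ so small that $\kappa\le\frac12$ and (16) holds. Let $v_0$ be any unit vector.

When $x^i$ has been produced, choose a unit vector $v_i$ orthogonal to $v_0,\dots,v_{i-1}$ and to $x^1,\dots,x^i$. This is possible because $2k<n$. For $i\le N$, answer the call with the germ of $f_i$ at $x^i$.

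At the end, $(v_j,x^i)=0$ for all $j\ge i$. By Lemma 2, all the answers are correct for the function (15). By Lemma 1, $x^k$ is not an $\epsilon$-solution. □

Against a randomized method we take $\tau$ slightly larger than $n^{-1/2}$. Condition (16) then limits the length of the chain.

**Theorem 6.** *There is an absolute constant $c_1>0$ with the following property. Let*
$$K=\min\big\{(\ell g\sqrt n)^{2/9},\ (g\sqrt n)^{2/5}\big\}.$$
*Suppose that $g^2\le K$ and $1\le N\le c_1K/\ln n$. For every randomized method that makes at most $N$ calls to a local oracle, there is $f\in\mathcal F(L,G,R)$ on which its output is an $\epsilon$-solution with probability at most $2n^{-2}$.*

[Proof]: 1. From $K^{5/2}\le g\sqrt n\le\sqrt{Kn}$ we get $n\ge K^4$. Since $K\ge c_1^{-1}\ln2$, both $K$ and $n$ are large when $c_1$ is small.

Put $k=N+1$ and $\tau=8\sqrt{\ln n/n}$. Then $k\le n/2$, and
$$\frac1n\le\kappa\le16\sqrt{\frac{c_1K}n}\le\frac12,\qquad a\le\frac{Cc_1^2K^2\epsilon}{R^2\ln^2n}.$$
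By the definition of $K$,
$$\frac{a^2\kappa}L\le Cc_1^{9/2}\,\frac{K^{9/2}\epsilon^2}{LR^4\sqrt n}\le Cc_1^{9/2}G,\qquad a\kappa R\ln n\le Cc_1^{5/2}\,\frac{K^{5/2}\epsilon}{R\sqrt n}\le Cc_1^{5/2}G.$$
For small $c_1$ this gives the first inequality in (16). The second follows from the first, because
$$g(\kappa+1/n)\le2g\kappa\le32\sqrt{c_1}\,K/\sqrt n\le1.$$

2. Let $v_0,\dots,v_k$ be a uniformly random orthonormal system, and fix the random choices of the method. We may again assume that exactly $N$ calls are made. Consider the auxiliary run in which the $i$-th call, at the point $x^i$, is answered with the germ of $f_i$. Let $x^k$ be its output. Then $x^i$ depends only on $v_0,\dots,v_{i-1}$.

Let $\pi^i$ be the component of $x^i$ orthogonal to $v_0,\dots,v_{i-1}$. Given these vectors, each $v_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. The standard bound for spherical caps gives
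$$\mathbf P\big\{|(v_j,x^i)|>\tfrac12\tau\|\pi^i\|\big\}\le2\exp(-n\tau^2/16)=2n^{-4}.$$
With probability at least $1-2n^{-2}$, none of these events occurs for $1\le i\le j\le k$. In that case, by (14),
$$q(x^i)^2\ge\|(x^i)^\perp\|^2\ge(1-\kappa^2/4)\,\|\pi^i\|^2\ge\tfrac14\|\pi^i\|^2.$$
Hence $|(v_j,x^i)|\le\tau q(x^i)$ for all $j\ge i$.

By Lemma 2 and induction on $i$, the auxiliary run then coincides with the run on $f$. By Lemma 1, its output is not an $\epsilon$-solution. Averaging over the random choices of the method, we find a system $v_0,\dots,v_k$ for which the success probability is at most $2n^{-2}$. □

**Corollary 2.** *Let $L,G,R,\epsilon>0$ and $n\ge\max\{2,\ \ell^{5/2}g^{-2},\ g^{16}\ell^{-2}\}$. Let $N^*$ be the least number of calls with which a randomized method finds an $\epsilon$-solution with probability at least $1/2$ on every $f\in\mathcal F(L,G,R)$, using a local oracle of the form described in Section 2. Then*
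$$\frac{c_1K}{\ln n}-1\le N^*\le C\big(1+K(\ln n)^{2/9}\big),\qquad K=n^{1/9}\Big(\frac{LGR^4}{\epsilon^2}\Big)^{2/9}.$$

[Proof]: The inequality $n\ge\ell^{5/2}g^{-2}$ implies that this $K$ is the minimum in Theorem 6, and that $\ell^{1/2}\le K$. The inequality $n\ge g^{16}\ell^{-2}$ means that $g^2\le K$.

The lower bound now follows from Theorem 6. Since $\ell^{2/7}\le1+\ell^{1/2}$, the upper bound follows from Theorem 4 and Markov's inequality. □

## 6. Concluding remarks.

The functions used in Theorems 5 and 6 satisfy $\nabla^2s\preceq CN^2\epsilon R^{-2}I$. Both theorems therefore remain true under the additional assumption $\nabla^2s\preceq L_0I$, as long as $N$ is below a small multiple of $\sqrt{L_0R^2/\epsilon}$. So in high dimension a deterministic method cannot use Hessians to improve the first-order bound of [17], while the randomized bound (2) does not contain $L_0$.

The local quadratic rate can be retained. Suppose that $f$ is strongly convex with a Lipschitz Hessian near $x^*$. For small enough $\epsilon_0$, every $\epsilon_0$-solution lies in the region where the rnm converges quadratically [24, Theorem 2]. Running our method to accuracy $\epsilon_0$ and then continuing with the rnm adds only $O(\ln\ln\epsilon^{-1})$ calls.

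Our bounds do not match for all values of the parameters. Under the assumptions of Corollary 2, only logarithmic factors separate them. For $g\sqrt n\ln n\le\ell^{1/7}$, the bound (2) reduces to $O(1+g^2+\ell^{2/7})$, the sum of the two classical rates. The exact complexity when $g\sqrt n$ lies between $\ell^{1/7}$ and $\ell^{5/4}$ remains open.
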